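\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HK}{\operatorname{HK}}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathfrak{C}}
\newcommand{\proj}{\mathfrak{P}}
\newcommand{\MG}{\mathfrak{M}_+^\Gamma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asmpt}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title[A Short Proof of the HK and Cone-Wasserstein Equivalence]{A Short Proof of the Differential-Geometric Equivalence of Hellinger-Kantorovich and Cone-Wasserstein Spaces}
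\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Saidi, Mena and Gunsilius showed that a Hellinger-Kantorovich (HK) geodesic lifts along its characteristics to a Wasserstein geodesic on the metric cone, that the lift is optimal, and that it embeds the tangent spaces isometrically. Their proof relies on the Benamou-Brenier theorem on the cone and on the equivalence of the dynamic and cone formulations of HK. We give a short proof that uses neither. It starts from the dynamic definition of HK and applies one lemma twice; the lemma follows from the chain rule and Jensen's inequality. Injectivity of the flow and a lower bound on the radius are not needed. We also give a direct proof of their approximation theorem for HK parallel transport. It avoids Wasserstein parallel transport, removes a $C^2$ hypothesis on the tangent projections, and yields the existence of HK parallel transport and an explicit error bound.
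\end{abstract}

\maketitle

\section{Introduction}

A population that moves and grows is described by measures of changing total mass, and the Wasserstein distance cannot compare such measures. The Hellinger-Kantorovich (HK) distance does so by charging for growth as well as motion \citep{liero2016,liero2018,kondratyev2016,chizat2018}. If the square root of a particle's mass is recorded as a radius, then growth becomes motion in a cone. \citet{liero2016,liero2018} proved that HK is the least Wasserstein distance between lifts to this cone.

The cone also carries infinitesimal information. \citet{gallouet2018} obtained the smooth HK metric through a Riemannian submersion from a group of cone automorphisms. Representations of solutions by weighted particles were developed by \citet{maniglia2007}, \citet{bredies2020} and \citet{almi2026}. First-order calculus on HK space was studied by \citet{fleissner2020} and \citet{sartor2026}, and \citet{clancy2021} computed the covariant derivative. The subject of this paper is the main theorem of \citet[Theorem 3.13]{saidi2026a}, whose paper we call SMG. It states that the lift of an HK geodesic by characteristics is an optimal Wasserstein geodesic, along which the tangent lifting and projection maps are isometric inverses. SMG apply it to approximate HK parallel transport (their Theorem 4.11).

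The proof in SMG is the only one we know. It verifies the equations on the base and on the cone in two separate computations. It then bounds the Wasserstein distance from above by the Benamou-Brenier theorem, and from below by the theorem of Liero, Mielke and Savar\'e. We keep the plan of a two-sided bound but carry it out on particle paths, where both theorems can be dispensed with. Any family of cone paths projects to a solution of the continuity-reaction equation, with no increase in action. Applied to the characteristics $Z_t$, this shows that $\lambda_t=(Z_t)_\#\mu_0$ lifts $\mu_t$. Applied to cone geodesics, it gives the first inequality in
\[
\HK^2(\mu_0,\mu_1)\le W_\cone^2(\lambda_0,\lambda_1)\le\int d_\cone^2(Z_0,Z_1)\,d\mu_0\le\int\!\!\int_0^1|\dot Z_t|_\cone^2\,dt\,d\mu_0=\HK^2(\mu_0,\mu_1).
\]
Optimality and the geodesic property follow from equality in this chain.

We make two contributions. The first is a proof of the main theorem from the definitions and under fewer hypotheses (Theorem \ref{thm:main}). It uses no result of SMG and no theorem of optimal transport. The second is a proof of the parallel transport theorem in one fixed Hilbert space (Theorem \ref{thm:pt}). SMG complete the cone metric, apply the second-order theory of \citet{gigli2012} as in \citet{saidi2026b}, and assume that a family of projections is $C^2$ in operator norm. We replace these three steps by a Lipschitz estimate, which we prove.

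The techniques have precedents. Averaging path velocities and applying Jensen's inequality is the elementary half of the dynamic characterization of HK \citep[Section 8.5]{liero2018}. For paths that follow a given field, the projection step appears in \citet[Proposition 2.3]{bredies2020} and \citet[Proposition 5.1]{almi2026}. Our observation is that this half suffices. In the second proof, composing potentials with the flow and iterating projections are ideas of \citet{ambrosio2008} in Wasserstein space, and the differential equation for moving projections is due to \citet{kato1950}.

Section \ref{sec:setup} fixes the definitions. Section \ref{sec:cone} develops the tools on the cone and states the main theorem, and Section \ref{sec:pt} treats parallel transport. Appendix \ref{sec:notation} lists the notation, and Appendix \ref{sec:proofs} contains the proofs not given in the text.

\section{Setup and Background}\label{sec:setup}

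We use the setting of SMG. The set $\Omega\subset\R^d$ is compact and convex with diameter less than $\pi/2$, and $\Gamma\subset U\Subset\Omega^\circ$ with $\Gamma$ compact and $U$ open. All measures are finite and nonnegative, and $\MG$ is the set of those supported in $\Gamma$.

\subsection{The Dynamic Formulation}

A velocity and a growth rate form a vector in $E=\R^d\times\R$, which we equip with the inner product
\[
\langle(w,\alpha),(w',\alpha')\rangle=w\cdot w'+4\alpha\alpha'.
\]
We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu;E)$. For a function $\psi$ we put $\bg\psi=(\nabla\psi,\psi)$.

\begin{defn}[Solutions and the HK distance]
A \emph{solution} is a weakly continuous curve $(\nu_t)_{t\in[0,1]}$ of measures on $\Omega$, together with a Borel field $\bu=(w,\alpha)\in L^1(d\nu_t\,dt;E)$, such that $\partial_t\nu_t+\nabla\cdot(\nu_tw_t)=4\alpha_t\nu_t$ in the sense that
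\begin{equation}\label{eq:cre}
\int_0^1\!\!\int\big(\partial_t\psi+\langle\bg\psi,\bu_t\rangle\big)\,d\nu_t\,dt=0\qquad\text{for all }\psi\in C_c^1((0,1)\times\Omega).
\end{equation}
Its \emph{action} is $\cA(\nu,\bu)=\int_0^1\|\bu_t\|_{\nu_t}^2\,dt$. The squared distance $\HK^2(\mu,\mu')$ is the infimum of the action over solutions from $\mu$ to $\mu'$.
\end{defn}

\subsection{Riemannian Structure}

\begin{defn}[Tangent spaces and geodesics]
For $\mu\in\MG$, the space $T_\mu\MG$ is the closure of $\{\bg\psi:\psi\in C_c^\infty(U)\}$ in $L^2(\mu;E)$, and $\Pi_\mu$ is the orthogonal projection onto it. A solution $(\mu,\bv)$ in $\MG$ is a \emph{geodesic with tangent velocity} $\bv$ if $\HK(\mu_s,\mu_t)=|t-s|\HK(\mu_0,\mu_1)<\infty$ for all $s,t$, and $\bv_t\in T_{\mu_t}\MG$ for a.e.\ $t$.
\end{defn}

\begin{lemma}[Action of a geodesic]\label{lem:action}
A geodesic with tangent velocity $\bv$ satisfies $\cA(\mu,\bv)=\HK^2(\mu_0,\mu_1)$.
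\end{lemma}

SMG use this standard fact without proof, and a reader who regards it as part of the definition of a geodesic may do the same. We include a proof in Appendix \ref{pf:action}.

\section{Hellinger-Kantorovich Geometry via Paths on the Cone}\label{sec:cone}

\subsection{Metric Cones}

No path below meets the apex of the cone, so we work on $\cone=\Omega\times(0,\infty)$. The norm of a tangent vector $(a,b)$ at $(x,r)$ and the distance between points $z_i=(x_i,r_i)$ are given by
\[
|(a,b)|_\cone^2=r^2|a|^2+b^2,\qquad d_\cone^2(z_0,z_1)=r_0^2+r_1^2-2r_0r_1\cos|x_1-x_0|.
\]
Let $\cP_2(\cone)$ be the set of measures $\lambda$ on $\cone$, of any finite mass, with $\int r^2d\lambda<\infty$. For two such measures of equal mass, $W_\cone^2$ is the infimum of $\int d_\cone^2\,d\gamma$ over their couplings $\gamma$. The tangent space $T_\lambda\cP_2(\cone)$ is the $L^2(\lambda)$ closure of the gradients $\nabla_\cone\Psi$ with $\Psi\in C_c^\infty(\Omega^\circ\times(0,\infty))$. The projection $\proj\lambda$ is the $x$-marginal of $r^2\lambda$.

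We need two classical facts, both obtained by unfolding the cone into the plane \citep[Section 3.6.2]{burago2001}.

\begin{lemma}[Cone geodesics]\label{lem:cone}
Every absolutely continuous path $Z=(X,R)$ in $\cone$ satisfies $d_\cone(Z_s,Z_t)\le\int_s^t|\dot Z_\tau|_\cone\,d\tau$ for $s\le t$. Any $z_0,z_1\in\cone$ are joined by a path $[0,1]\to\Omega\times(0,\max(r_0,r_1)]$ of constant speed $d_\cone(z_0,z_1)$ that depends measurably on $(z_0,z_1)$.
\end{lemma}

\begin{proof}
The planar path $\tau\mapsto R_\tau e^{i|X_\tau-X_s|}$ has speed at most $|\dot Z_\tau|_\cone$, and its values at $s$ and $t$ are at distance $d_\cone(Z_s,Z_t)$. For the second claim, let $\theta=|x_1-x_0|<\pi$. The segment $(1-t)r_0+tr_1e^{i\theta}$ misses the origin, so it can be written as $R_te^{i\theta_t}$ with $R_t>0$ and $\theta_t\in[0,\theta]$. Take $X_t=x_0+(\theta_t/\theta)(x_1-x_0)$, or $X_t=x_0$ if $\theta=0$.
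\end{proof}

\subsection{Lifting Tangent Vectors and Projecting Paths}

The lift of a field $\bu=(w,\alpha)$ on $\Omega$ is the cone field $\cL\bu(x,r)=(w(x),2r\alpha(x))$. Directly from the definitions,
\begin{equation}\label{eq:basic}
\langle\cL\bu,\cL\bu'\rangle_\cone=r^2\langle\bu,\bu'\rangle,\qquad\nabla_\cone(r^2\psi)=\cL\bg\psi.
\end{equation}
For $\lambda\in\cP_2(\cone)$, the projection of a cone field $(a,b)\in L^2(\lambda)$ is the weighted average
\[
\cP_\lambda(a,b)(x)=\frac{\int\big(a,\tfrac{b}{2r}\big)\,r^2\,d\lambda(r\,|\,x)}{\int r^2\,d\lambda(r\,|\,x)}.
\]

\begin{lemma}[Isometry for every lift]\label{lem:iso}
Let $\lambda\in\cP_2(\cone)$ with $\mu=\proj\lambda\in\MG$, and put $S_\lambda=\cL(T_\mu\MG)$. Then $S_\lambda\subset T_\lambda\cP_2(\cone)$, and $\cL:T_\mu\MG\to S_\lambda$ and $\cP_\lambda:S_\lambda\to T_\mu\MG$ are mutually inverse isometries.
\end{lemma}

\begin{proof}
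Integrating the first identity in \eqref{eq:basic} against $\lambda$ shows that $\cL$ is an isometry. Also $\cP_\lambda\cL\bu=\bu$, since the quantity being averaged is $\bu(x)$. It remains to show that $\cL\bg\psi\in T_\lambda\cP_2(\cone)$ for $\psi\in C_c^\infty(U)$. Take $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$, and let $\chi_n(r)=\chi(n^{-1}\log r)$. Then $\nabla_\cone(\chi_nr^2\psi)=\chi_n\cL\bg\psi+O(r/n)$, which tends to $\cL\bg\psi$ in $L^2(\lambda)$ by dominated convergence.
\end{proof}

A \emph{cone test function} is a $C^1$ function $\Psi$ on $[0,1]\times\cone$ that vanishes at $t=0$ and $t=1$, and for which $\partial_t\Psi$ and $|\nabla_\cone\Psi|_\cone$ are bounded wherever $r$ is bounded. This class contains the Lipschitz $C^1_c$ functions with which SMG define the continuity equation. It also contains $r^2\psi$ for every $\psi$ in \eqref{eq:cre}, so one computation serves both the cone and the base.

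\begin{lemma}[Projection of paths]\label{lem:paths}
Let $Z_t=(X_t,R_t)$, $t\in[0,1]$, be a measurable family of absolutely continuous paths in $\Omega\times(0,\bar R]$, where $\bar R<\infty$, indexed by a space with a finite measure $m$. Suppose that $\iint|\dot Z_t|_\cone\,dt\,dm<\infty$. Then every cone test function satisfies
\begin{equation}\label{eq:chain}
\iint\big(\partial_t\Psi(t,Z_t)+\langle\nabla_\cone\Psi(t,Z_t),\dot Z_t\rangle_\cone\big)\,dt\,dm=0.
\end{equation}
Let $\nu_t=\proj((Z_t)_\#m)$, and let $\bu_t(X_t)$ be the conditional expectation of $\xi_t=(\dot X_t,\dot R_t/2R_t)$ given $(t,X_t)$ under the finite measure $d\sigma=R_t^2\,dt\,dm$. Then $(\nu,\bu)$ is a solution, and
\begin{equation}\label{eq:jensen}
\cA(\nu,\bu)\le\iint|\dot Z_t|_\cone^2\,dt\,dm.
\end{equation}
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:chain} is integrable and equals $\frac{d}{dt}\Psi(t,Z_t)$, whose time integral is zero. The curve $\nu$ is weakly continuous by dominated convergence in $\int f\,d\nu_t=\int R_t^2f(X_t)\,dm$. Since $|\dot Z_t|_\cone=R_t|\xi_t|$, we have $\xi\in L^1(\sigma)$. By \eqref{eq:basic}, the choice $\Psi=r^2\psi$ in \eqref{eq:chain} gives
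\[
\int\big(\partial_t\psi(t,X_t)+\langle\bg\psi(t,X_t),\xi_t\rangle\big)\,d\sigma=0.
\]
Here $\xi_t$ may be replaced by its conditional expectation. As $(t,X_t)$ pushes $\sigma$ forward to $d\nu_t\,dt$, the result is \eqref{eq:cre}. Finally, \eqref{eq:jensen} is Jensen's inequality $\int|\bu_t(X_t)|^2d\sigma\le\int|\xi_t|^2d\sigma$.
\end{proof}

\subsection{Method of Characteristics}

\begin{asmpt}[Geodesic with a flow]\label{as:flow}
The curve $(\mu_t)$ is a geodesic in $\MG$ with tangent velocity $\bv=(v,\beta)$, and the following hold.
\begin{enumerate}[label=\textup{(A.\arabic*)}]
\item If $(\nu,\bv)$ is a solution and $\nu_0=\mu_0$, then $\nu=\mu$.
\item The field $v$ is bounded and has a measurable flow in $\Omega$: for $\mu_0$-a.e.\ $x$, we have $X_t(x)=x+\int_0^tv_s(X_s(x))\,ds$ for all $t$.
\item We have $\beta\le\beta_{\max}$ for a constant $\beta_{\max}\ge0$, and $s\mapsto\beta_s(X_s(x))$ is integrable for $\mu_0$-a.e.\ $x$.
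\end{enumerate}
\end{asmpt}

The lift by characteristics is defined by
\[
R_t(x)=\exp\Big(2\int_0^t\beta_s(X_s(x))\,ds\Big),\qquad Z_t=(X_t,R_t),\qquad\lambda_t=(Z_t)_\#\mu_0,\qquad V_t=\cL\bv_t.
\]

\begin{thm}[Isometry and optimality]\label{thm:main}
Under Assumption \ref{as:flow}, the following hold for all $s,t\in[0,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\proj\lambda_t=\mu_t$, and $(\lambda,V)$ solves the continuity equation on the cone.
\item The maps $\cL:T_{\mu_t}\MG\to S_{\lambda_t}\subset T_{\lambda_t}\cP_2(\cone)$ and $\cP_{\lambda_t}:S_{\lambda_t}\to T_{\mu_t}\MG$ are mutually inverse isometries.
\item The curve $\lambda$ is a $W_\cone$ geodesic and an optimal lift:
\[
W_\cone(\lambda_s,\lambda_t)=\HK(\mu_s,\mu_t)=|t-s|\HK(\mu_0,\mu_1).
\]
\item For $\mu_0$-a.e.\ $x$, the path $Z(x)$ is a minimizing cone geodesic of constant speed.
\end{enumerate}
\end{thm}

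The proof is in Appendix \ref{pf:main}.

\begin{rmk}[Comparison of hypotheses]
SMG assume in addition that $X_t$ is a.e.\ injective, that $R_t=r_t\circ X_t$ for a measurable function $r_t$, and that the radii lie in a compact subset of $(0,\infty)$. Their lift $(x\mapsto(x,r_t(x)))_\#(X_t)_\#\mu_0$ is then our $\lambda_t$, so (i)--(iii) contain their Proposition 3.10 and Theorem 3.13. Tangency of $\bv_t$ is implicit in their statement, since they apply to $\bv_t$ an operator with domain $T_{\mu_t}\MG$.
\end{rmk}

\section{Example: Hellinger-Kantorovich Parallel Transport}\label{sec:pt}

\begin{asmpt}[Lipschitz velocity]\label{as:lip}
Assumption \ref{as:flow} holds, the fields are defined on all of $\R^d$, and $|v_t|$, $|\beta_t|$ and $\Lip(v_t)$ are at most $M$ for all $t$.
\end{asmpt}

This covers the admissible geodesics of SMG (their Assumption 3.14), whose tangent velocities are uniformly bounded in $W^{1,\infty}(U)$. Indeed, multiplication by a cutoff in $C_c^\infty(U)$ equal to one near $\Gamma$ makes both fields bounded and uniformly Lipschitz on $\R^d$. For such fields the flow exists, and a solution is determined by its initial measure (\citealp{maniglia2007}; see \citealp[Proposition 2.4]{bredies2020}).

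\subsection{Exact Parallel Transport via a Fixed Hilbert Space}

For a smooth field $\bu_t=(w_t,\alpha_t)$ with $w_t=\nabla\alpha_t$, the HK covariant derivative is defined as $\Pi_{\mu_t}\mathbf D_t\bu_t$ \citep{clancy2021}, where
\[
\mathbf D_t\bu=\big(\partial_tw+(v\cdot\nabla)w+2\beta w+2\alpha v,\ \ \partial_t\alpha+\tfrac12v\cdot\nabla\alpha+2\beta\alpha\big).
\]
We rewrite this as
\begin{equation}\label{eq:total}
\mathbf D_t\bu=(\partial_t+v\cdot\nabla)\bu+(2\beta+A)\bu,\qquad A(w,\alpha)=\big(2\alpha v,\,-\tfrac12v\cdot w\big).
\end{equation}
The operator $A=A_t(x)$ is skew-adjoint on $E$ and has norm at most $M$.

On the cone, the covariant derivative of a field $(a,b)$ along a path $(X,R)$ is
\[
\big(\dot a+(\dot Ra+b\dot X)/R,\ \ \dot b-R\,a\cdot\dot X\big)
\]
\citep[Proposition 7.35]{oneill1983}. Substituting $(a,b)=(w,2R\alpha)$ and $(\dot X,\dot R)=(v,2\beta R)$ gives the lift of the right side of \eqref{eq:total}, whether or not $w=\nabla\alpha$. This is the computation behind Proposition 4.10 of SMG.

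An integrating factor removes the last term of \eqref{eq:total}. Let $B_t(x):E\to E$ solve
\[
\dot B_t=B_t\,(2\beta_t+A_t)(X_t),\qquad B_0=I,
\]
and define
\[
J_t:L^2(\mu_t;E)\to H=L^2(\mu_0;E),\qquad J_t\bu=B_t\,(\bu\circ X_t).
\]
Since $A$ is skew-adjoint, $B_t/R_t$ is orthogonal. Since also $\mu_t=(X_t)_\#(R_t^2\mu_0)$ and $X_t$ is a homeomorphism of $\R^d$, the map $J_t$ is unitary. By \eqref{eq:total},
\[
\frac{d}{dt}(J_t\bu_t)=J_t\mathbf D_t\bu_t.
\]
In particular, cone parallel transport along the characteristics from time $s$ to time $t$ is the map
\begin{equation}\label{eq:conept}
\cL\bu\longmapsto\cL J_t^{-1}J_s\bu.
\end{equation}
Let $Q_t=J_t\Pi_{\mu_t}J_t^{-1}$, the orthogonal projection of $H$ onto $J_t(T_{\mu_t}\MG)$.

\begin{defn}[Parallel fields]
A field $\bu_t\in T_{\mu_t}\MG$ is \emph{parallel} if $y_t=J_t\bu_t$ is absolutely continuous in $H$ and $Q_t\dot y_t=0$ for a.e.\ $t$. We then write $\bu_1=\PT^{\HK}_{\mu_0\to\mu_1}(\bu_0)$.
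\end{defn}

This is the notion used in SMG. By \eqref{eq:conept}, the first condition says that $\cL\bu_t$ is absolutely continuous in the sense of \citet{gigli2012}. The second says that $\Pi_{\mu_t}\mathbf D_t\bu_t=0$. The only regularity we need is the following estimate, proved in Appendix \ref{pf:lip}.

\begin{lemma}[Lipschitz projections]\label{lem:lip}
Under Assumption \ref{as:lip}, $\|Q_t-Q_s\|\le4M|t-s|$ for all $s,t$.
\end{lemma}

\subsection{Approximate Parallel Transport}

Let $t_k=k/N$. The scheme of SMG (their Algorithm 3) starts from $\widehat U_0=\cL\bu_0$ and repeats two steps for $k=0,\dots,N-1$.
\begin{enumerate}
\item Carry $\widehat U_k$ by cone parallel transport along the geodesics from $Z_{t_k}(x)$ to $Z_{t_{k+1}}(x)$, and call the result $\widetilde U_{k+1}$.
\item Set $\widehat U_{k+1}=\cL\,\Pi_{\mu_{t_{k+1}}}\cP_{\lambda_{t_{k+1}}}\widetilde U_{k+1}$.
\end{enumerate}
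It returns $\widehat\bu_{1,N}=\cP_{\lambda_1}\widehat U_N$. SMG compute the geodesics in the first step from entropy-transport plans; Remark \ref{rmk:let} checks that this gives the same paths.

\begin{thm}[Existence and approximation of parallel transport]\label{thm:pt}
Under Assumption \ref{as:lip}, every $\bu_0\in T_{\mu_0}\MG$ extends to a unique parallel field. This field has constant norm, and for every $N\ge1$,
\[
\big\|\widehat\bu_{1,N}-\PT^{\HK}_{\mu_0\to\mu_1}(\bu_0)\big\|_{\mu_1}\le\frac{8M^2}{N}\,\|\bu_0\|_{\mu_0}.
\]
\end{thm}

The proof is in Appendix \ref{pf:pt}. The theorem gives Theorem 4.11 of SMG without its $C^2$ hypothesis.

\section{Conclusion}

The tangent isometry holds for every lift, because it is a pointwise identity. Optimality of the lift by characteristics needs only that projecting paths does not increase the action. Once the characteristics are known to be cone geodesics, the parallel transport scheme is a product of Lipschitz projections in one Hilbert space. Our error bound concerns exact measures and exact projections, and does not address the sampling error of an empirical implementation.

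\appendix

\section{Notation}\label{sec:notation}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$E$, $\bg\psi$ & $\R^d\times\R$ with squared norm $|w|^2+4\alpha^2$; the field $(\nabla\psi,\psi)$\\
$\cA$ & Action of a solution of \eqref{eq:cre}\\
$\proj$ & Projection of cone measures to $\Omega$\\
$\cL$, $\cP_\lambda$, $S_\lambda$ & Lift of fields, projection of fields, lifted tangent space\\
$Z_t=(X_t,R_t)$ & Paths on the cone, in particular the characteristics\\
$J_t$, $Q_t$ & Unitary map onto $H=L^2(\mu_0;E)$; the projection $J_t\Pi_{\mu_t}J_t^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:action}}\label{pf:action}

We adapt the duality argument of \citet[Theorem 8.3.1]{ambrosio2005}. Along any solution $(\nu,\bu)$ and for smooth $f$, equation \eqref{eq:cre} says that $\int f\,d\nu_t$ is absolutely continuous with derivative $\langle\bg f,\bu_t\rangle_{\nu_t}$.

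Fix $\psi\in C_c^\infty(U)$ and put $n_t=\|\bg\psi\|_{\nu_t}$ and $a=\cA(\nu,\bu)^{1/2}$. The function $f=|\bg\psi|^2$ satisfies $|\bg f|\le2C|\bg\psi|$, with $C$ depending only on $\psi$. Hence $\frac{d}{dt}n_t^2\le2Cn_t\|\bu_t\|_{\nu_t}$, and so $n_t\le n_0+Ca$. Taking next $f=\psi$ gives
\[
\int\psi\,d(\nu_1-\nu_0)\le(n_0+Ca)\,a.
\]
Let $\ell=\HK(\mu_0,\mu_1)$. The infimum over solutions from $\mu_s$ to $\mu_{s+h}$ yields
\[
\int\psi\,d(\mu_{s+h}-\mu_s)\le(\|\bg\psi\|_{\mu_s}+Ch\ell)\,h\ell.
\]
Dividing by $h\downarrow0$, we get $\langle\bg\psi,\bv_s\rangle_{\mu_s}\le\ell\|\bg\psi\|_{\mu_s}$ for a.e.\ $s$. The null set can be chosen independently of $\psi$, by using a countable $C^1$-dense subset of $C_c^\infty(U)$. Since $\bv_s$ is tangent, $\|\bv_s\|_{\mu_s}\le\ell$ for a.e.\ $s$. Thus $\cA(\mu,\bv)\le\ell^2$, and the reverse inequality is the definition of $\HK$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

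First apply Lemma \ref{lem:paths} to the characteristics, with $m=\mu_0$. Its hypotheses hold because $\dot X$ is bounded, $0<R_t\le\bar R=e^{2\beta_{\max}}$, and
\[
\int_0^1|\dot R_t|\,dt=2\int_0^1(\dot R_t)^+dt+R_0-R_1\le4\beta_{\max}\bar R+1.
\]
Since $\dot Z_t=V_t(Z_t)$, identity \eqref{eq:chain} is the continuity equation for $(\lambda,V)$. Since $\xi_t=\bv_t(X_t)$ is already a function of $(t,X_t)$, the lemma says that $(\proj\lambda,\bv)$ is a solution. It starts at $\mu_0$, so $\proj\lambda_t=\mu_t$ by (A.1). This proves (i), and (ii) follows from Lemma \ref{lem:iso}.

Next apply Lemma \ref{lem:paths} to the constant-speed paths of Lemma \ref{lem:cone}, with $m$ any coupling of $\lambda_s$ and $\lambda_t$. We obtain a solution from $\mu_s$ to $\mu_t$ with action at most $\int d_\cone^2\,dm$. Therefore
\begin{equation}\label{eq:lower}
\HK(\mu_s,\mu_t)\le W_\cone(\lambda_s,\lambda_t).
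\end{equation}

Let $\ell=\HK(\mu_0,\mu_1)$. Since $(Z_0,Z_1)_\#\mu_0$ couples $\lambda_0$ and $\lambda_1$,
\[
\ell^2\le W_\cone^2(\lambda_0,\lambda_1)\le\int d_\cone^2(Z_0,Z_1)\,d\mu_0\le\iint|\dot Z_t|_\cone^2\,dt\,d\mu_0=\cA(\mu,\bv)=\ell^2.
\]
The third inequality uses Lemma \ref{lem:cone} and Cauchy--Schwarz. The first equality uses \eqref{eq:basic} and (i), and the second is Lemma \ref{lem:action}. Equality therefore holds throughout. So for $\mu_0$-a.e.\ $x$ we have $|\dot Z_t|_\cone=d_\cone(Z_0,Z_1)$ for a.e.\ $t$, which is (iv). The coupling $(Z_s,Z_t)_\#\mu_0$ now gives $W_\cone(\lambda_s,\lambda_t)\le|t-s|\ell$. Together with \eqref{eq:lower}, this is (iii). \qed

\subsection{Proof of Lemma \ref{lem:lip}}\label{pf:lip}

Let $h=|t-s|$ and $G=X_s\circ X_t^{-1}$. Gr\"onwall's inequality gives
\[
\Lip(G-\operatorname{id})\le e^{Mh}-1,\qquad\|B_t^{-1}B_s-I\|\le e^{3Mh}-1,\qquad R_t\le e^{2Mh}R_s.
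\]
Take $\bu=\bg\psi$ with $\psi\in C_c^\infty(U)$, and let $G_\varepsilon$ be mollifications of $G$, which converge to $G$ uniformly. The field $\bg(\psi\circ G_\varepsilon)$ lies in $T_{\mu_t}\MG$, since its potential can be cut off away from $\Gamma$. The first two bounds give, pointwise,
\[
|\bg(\psi\circ G_\varepsilon)-\bu\circ G_\varepsilon|\le(e^{Mh}-1)|\bu\circ G_\varepsilon|,\qquad|J_t^{-1}J_s\bu-\bu\circ G|\le(e^{3Mh}-1)|\bu\circ G|.
\]
The third gives $\|\bu\circ G\|_{\mu_t}\le e^{2Mh}\|\bu\|_{\mu_s}$. Letting $\varepsilon\to0$, we see that $J_t^{-1}J_s\bu$ is within $\delta(h)\|\bu\|_{\mu_s}$ of $T_{\mu_t}\MG$, where
\[
\delta(h)=e^{2Mh}(e^{Mh}+e^{3Mh}-2)=4Mh+O(h^2).
\]
By density, $\|(I-Q_t)Q_s\|\le\delta(h)$. Exchanging $s$ and $t$ and taking adjoints gives $\|Q_t(I-Q_s)\|\le\delta(h)$. Hence, for $y\in H$,
\begin{align*}
\|(Q_t-Q_s)y\|^2&=\|Q_t(I-Q_s)y\|^2+\|(I-Q_t)Q_sy\|^2\\
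&\le\delta(h)^2\big(\|(I-Q_s)y\|^2+\|Q_sy\|^2\big)=\delta(h)^2\|y\|^2.
\end{align*}
Splitting the time interval into $n$ equal parts gives $\|Q_t-Q_s\|\le n\,\delta(h/n)$, which tends to $4Mh$. \qed

\subsection{Proof of Theorem \ref{thm:pt}}\label{pf:pt}

If $\bu_t$ is parallel, then $y_t=J_t\bu_t$ satisfies $\langle y_t,\dot y_t\rangle=\langle y_t,Q_t\dot y_t\rangle=0$. Its norm is thus constant, and uniqueness follows by linearity.

For existence, let $L=4M$. Lipschitz curves in a Hilbert space are differentiable almost everywhere. Applying this to $Q_ty$ for a countable dense set of $y\in H$, we find from Lemma \ref{lem:lip} that the strong derivative $\dot Q_t$ exists for a.e.\ $t$, is strongly measurable, and has norm at most $L$. Picard iteration then solves
\[
\dot y_t=\dot Q_ty_t,\qquad y_0=\bu_0.
\]
Differentiating $Q_t^2=Q_t$ gives $Q_t\dot Q_t=\dot Q_t(I-Q_t)$. So $p_t=(I-Q_t)y_t$ satisfies
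\[
\dot p_t=-Q_t\dot Q_ty_t=-\dot Q_tp_t,\qquad p_0=0,
\]
and $p$ vanishes by Gr\"onwall's inequality. Thus $Q_ty_t=y_t$ and $Q_t\dot y_t=\dot Q_tp_t=0$, which says that $J_t^{-1}y_t$ is parallel.

By Theorem \ref{thm:main}(iv), the geodesics used by the scheme are arcs of characteristics. By \eqref{eq:conept} and $\cP_{\lambda_t}\cL=I$, its output therefore satisfies
\[
J_1\widehat\bu_{1,N}=Q_{t_N}\cdots Q_{t_1}\bu_0.
\]
For $s<t$, the relations $Q_\tau\dot y_\tau=0$ and $\|\dot y_\tau\|\le L\|\bu_0\|_{\mu_0}$ give
\[
\|y_t-Q_ty_s\|=\Big\|\int_s^t(Q_t-Q_\tau)\dot y_\tau\,d\tau\Big\|\le\tfrac12L^2(t-s)^2\|\bu_0\|_{\mu_0}.
\]
Projections are contractions, so the total error is at most the sum of the $N$ one-step errors. Hence $\|J_1\widehat\bu_{1,N}-y_1\|\le L^2\|\bu_0\|_{\mu_0}/(2N)$. As $J_1$ is unitary, this is the stated bound. \qed

\begin{rmk}[Steps computed from entropy-transport plans]\label{rmk:let}
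In the admissible class of SMG, $\mu_0$ has a Lebesgue density. So does each $\mu_t$, because $X_t$ is bi-Lipschitz. Their Algorithm 2 computes the $k$th step as a map $(x,r)\mapsto(T(x),q(x)r)$, read off from the optimal entropy-transport plan between $\mu_{t_k}$ and $\mu_{t_{k+1}}$. To identify this map, and for no other purpose, we quote two results of \citet[Theorem 3.6 and Section 5.5]{liero2016}. First, it is an optimal cone map:
\[
T_\#(q^2\mu_{t_k})=\mu_{t_{k+1}},\qquad\int d_\cone^2\big((x,1),(T(x),q(x))\big)\,d\mu_{t_k}=\HK^2(\mu_{t_k},\mu_{t_{k+1}}).
\]
Second, the HK geodesic between two measures is unique when one of them has a density.

Apply Lemma \ref{lem:paths} to the cone geodesics from $(x,r)$ to $(T(x),q(x)r)$, with $m=\lambda_{t_k}$. By the first result, the solution obtained minimizes the action and \eqref{eq:jensen} is an equality, so $\xi_t=\bu_t(X_t)$ almost everywhere. By the second, its curve is $\mu$ on $[t_k,t_{k+1}]$, after rescaling time. Its field is then the rescaled $\bv$, by Lemma \ref{lem:action} and strict convexity of the action in the field. These cone geodesics are therefore integral curves of $V$. Since $v$ is Lipschitz, they are the characteristics.
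\end{rmk}

\end{document}
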